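\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\lt}{\underline{\theta}}
\newcommand{\ut}{\bar{\theta}}
\newcommand{\jp}[1]{\langle #1\rangle}

\begin{document}

\title{Asymptotically Optimal Tracking Control of Unknown Continuous Time Nonlinear Systems With Actuator Constraints Using Critic-Only Learning Without an Excitation Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
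Identifier-critic schemes for optimal tracking with actuator constraints usually assume an excitation condition, presuppose that the state stays in a compact set, and conclude only uniform ultimate boundedness (UUB).
This paper presents a critic-only law that needs no excitation assumption, no initial stabilizing controller and no parametric model of the drift or control coupling dynamics.
The critic is a linear program built from a neural network (NN) and a growing replay stack, and the reinforcement interval is adapted to the Bellman error.
The results require exact state measurement, a positive discount factor and sufficiently large gains.
If the state stays in a compact set near which the optimal value function is Lipschitz, the gap between the incurred and the optimal cost-to-go tends to zero, however large the NN approximation error is.
The tracking error then inherits every uniform ultimate bound of the optimal controller.
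If instead the plant and regressors obey growth bounds, and the regressors span an unknown control Lyapunov function outside a compact set, then confinement and UUB are proved.
The same optimality follows when the value function is locally Lipschitz and meets a level set condition.
Two counterexamples show that deterministic controllers can dispense with neither the prior bounds behind the gains nor the known regressor span.
\end{abstract}

\section{INTRODUCTION}
Optimal tracking of a nonlinear plant leads to a Hamilton-Jacobi-Bellman (HJB) equation, which cannot even be written down when the plant is unknown.
Adaptive dynamic programming (ADP) approximates its solution from data.
Abu-Khalaf and Lewis (2005) handled actuator constraints through a non-quadratic input penalty, and Vamvoudakis and Lewis (2010) tuned actor and critic networks together online.
Modares and Lewis (2014) combined an augmented state and a discounted cost with integral reinforcement learning (IRL) for constrained tracking.
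Dierks and Jagannathan (2010) replaced the initial stabilizing policy by a stabilizing term in the critic update.

Mishra and Ghosh (2020) joined these ideas with an experience replay (ER) identifier, so that both drift and control coupling may be unknown.
Their main result, Theorem 5.1, states that the tracking error and both weight errors are UUB if the critic regressor is persistently excited (PE).
Three issues remain.
First, PE can fail for every input (Example \ref{ex:spring} below).
Second, their bound on the tracking error depends on the size of the ideal weights and does not vanish with the approximation errors, so it does not imply optimality.
Third, their bounds on the regressors presuppose that the state remains in a compact set.

Other ADP results replace PE by a condition on finitely many data.
Modares, Lewis, and Naghibi-Sistani (2014) require a replay stack of full rank, and Kamalapurkar, Andrews, Walters, and Dixon (2017) impose an eigenvalue condition on extrapolated Bellman errors.
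Vamvoudakis, Miranda, and Hespanha (2016) obtain asymptotic stability for a known plant from stored data and a robustifying term.
Recently, Vu and Doan (2026a, 2026b) and Vu (2026) obtained fixed-time and predefined-time convergence to residual sets, for known control coupling and sufficiently informative data.
Vu and Doan (2026a) state that their results are conditional on confinement, and name invariance during learning as an open problem.
Lopez and Slotine (2021) obtain stability by adapting within a parametric family of value functions computed offline.

A different line of work uses optimism in place of excitation.
Korf (1990) and Barto, Bradtke, and Singh (1995) raise a lower bound on the cost at the visited states.
Bernstein and Shimkin (2010) and Pazis and Parr (2013) extend optimistic estimates by continuity, and reach a prescribed accuracy in discrete time on bounded state spaces.
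Wen and Van Roy (2017) propagate such bounds as constraints on a function class in episodic problems.
Sukhija, Treven, D\"orfler, Coros, and Krause (2024) bound the average cost regret for discrete time Gaussian process dynamics under a bounded energy assumption.
In continuous time, Ornik, Israel, and Topcu (2017) identify the dynamics at the current state by short test inputs and then act myopically.

This paper borrows the test inputs and the optimistic lower bounds from those works.
It builds from them a new update law, for which the theorem of Mishra and Ghosh (2020) can be strengthened as follows.
A positive discount factor, exact state measurement and sufficiently large gains are assumed throughout.

\begin{enumerate}
\item No PE, finite excitation or rank condition is assumed, and the plant is not parametrized. The total duration of all test inputs is finite and can be made arbitrarily small.
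\item The residual is removed. If the state stays in a compact set near which the value function is Lipschitz, the suboptimality of the true closed loop tends to zero, with an explicit bound on its time integral. The tracking error inherits every uniform ultimate bound of the optimal controller. The new device here is a reinforcement interval chosen from the Bellman error.
\item Confinement is proved if growth bounds hold and the regressors span some unknown control Lyapunov function (CLF) outside a compact set. This covers exponentially unstable saturated plants on suitable bounded regions. Optimality is retained under Assumption \ref{as:val}, by gluing the CLF to the value function. The NN need not approximate the value function.
\item For deterministic controllers, neither the dependence of the gains on the plant nor the known regressor span can be dropped (Proposition \ref{prop:nec}).
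\end{enumerate}

Section \ref{sec:id} describes the identifier, and Section \ref{sec:otcp} the tracking problem and the critic.
Section \ref{sec:irl} constructs solutions of an integral Bellman inequality.
Section \ref{sec:law} contains the update law and the main theorem.
Examples and counterexamples follow in Section \ref{sec:ex}, and Section \ref{sec:con} concludes.

\section{Local system identification using test inputs}\label{sec:id}
\subsection{Preliminaries of system identification}
Consider the plant and reference
\begin{equation}
\dot x=f(x)+g(x)u,\qquad \dot x_d=H(x_d),\qquad x,x_d\in\R^n,\quad u\in\UU=[-u_m,u_m]^m ,
\end{equation}
where $f,g,H$ are unknown and locally Lipschitz.
Inputs are measurable functions with values in $\UU$.
The reference evolves in a compact forward invariant set $\Omega_d$, so $H$ may be taken bounded and globally Lipschitz.
With $e=x-x_d$, the measured state $z=(e,x_d)\in Z=\R^n\times\Omega_d$ obeys
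\begin{equation}\label{aug}
\dot z=F(z)+G(z)u,\qquad
F(z)=\begin{pmatrix}f(e+x_d)-H(x_d)\\ H(x_d)\end{pmatrix},\quad
G(z)=\begin{pmatrix}g(e+x_d)\\0\end{pmatrix}.
\end{equation}

The designer chooses an operating region $\Omega\subseteq Z$, an open set $\mathcal O\subseteq\R^{2n}$ containing it, and a continuous time scale $\sigma:\mathcal O\to(0,1]$.
The time scale shortens the steps where the plant is fast or a boundary is near.

\begin{assumption}\label{as:dyn}
There are $b\ge1$ and radii $\nu(z)>0$ such that, for every $z\in\Omega$, the closed ball $\BB_z$ of centre $z$ and radius $\nu(z)$ lies in $\mathcal O$.
On this ball $\sigma\le b\sigma(z)$, and for each $u\in\UU$ the field $\sigma(z)(F+Gu)$ is bounded by $b\nu(z)$ and is $b$-Lipschitz.
\end{assumption}

Write $\Omega^+=Z\cap\bigcup_{z\in\Omega}\BB_z$.
With $\gamma>0$ the discount factor, fix
\begin{equation}\label{thbar}
0<\ut\le\min\Big\{\frac1\gamma,\ \frac1{(2m+2)b^2}\Big\}.
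\end{equation}
For $\theta\le\ut$, every trajectory $y$ of \eqref{aug} with $y(0)=z\in\Omega$ satisfies
\begin{equation}\label{move}
\|y(t)-z\|\le b\nu(z)\theta\le\nu(z)/4,\qquad 0\le t\le\sigma(z)\theta .
\end{equation}

\subsection{Update law for identifier}
Time is divided into cycles $[t_k,t_{k+1})$, with $t_0=0$.
Write $z_k=z(t_k)$, $\sigma_k=\sigma(z_k)$, $\nu_k=\nu(z_k)$ and
\begin{equation}\label{sched}
\lt_k=\ut\,2^{-\lfloor\log_2(k+1)\rfloor},\qquad\text{so that}\qquad \sum_k\lt_k=\infty,\quad\sum_k\lt_k^2=2\ut^2 .
\end{equation}
Cycle $k$ begins with $m+1$ constant test inputs, each of duration $\sigma_k\lt_k^2/(m+1)$.
The first is $u^0=0$, and $u^i$ is $u_m$ times the $i$th coordinate vector.
Let $d_i$ be the increment of $z$ under $u^i$ divided by this duration.
The identified dynamics and the predicted state are
\begin{equation}\label{ident}
\hat F_k=d_0,\qquad \hat G_k=\frac{[d_1-d_0,\dots,d_m-d_0]}{u_m},\qquad
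\hat z_k(\theta,u)=z_k+\sigma_k\theta(\hat F_k+\hat G_ku).
\end{equation}
By \eqref{sched}, the test inputs of all cycles together last at most $2\ut^2$.

\begin{theorem}\label{thm:id}
Let Assumption \ref{as:dyn} and \eqref{thbar} hold, and let $z_k\in\Omega$, $\theta\in[\lt_k,\ut]$ and $u\in\UU$. Then $\hat z_k(\theta,u)\in\BB_{z_k}$ and
\begin{equation}\label{iderr}
\sigma_k\|\hat F_k+\hat G_ku-F(z_k)-G(z_k)u\|\le(2m+1)b^2\nu_k\lt_k^2 .
\end{equation}
If $y$ is a trajectory from $z_k$ whose input has mean $\bar u$ on $[0,\sigma_k\theta]$, then
\begin{equation}\label{pred}
\|y(\sigma_k\theta)-\hat z_k(\theta,u)\|\le C\nu_k\theta\,(\theta+\|\bar u-u\|),
\end{equation}
where $C$ depends only on $b,m,u_m$.
\end{theorem}
\begin{proof}
By \eqref{move}, the state stays within $b\nu_k\lt_k^2$ of $z_k$ during the tests.
Hence $\sigma_k\|d_i-F(z_k)-G(z_k)u^i\|\le b^2\nu_k\lt_k^2$.
Since $\hat F_k+\hat G_ku=d_0+\sum_i(u_i/u_m)(d_i-d_0)$, this gives \eqref{iderr}.
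It follows that $\|\hat z_k-z_k\|\le(2m+2)b^2\theta\nu_k\le\nu_k$.
Again by \eqref{move},
\[
\|y(\sigma_k\theta)-z_k-\sigma_k\theta(F(z_k)+G(z_k)\bar u)\|\le b^2\nu_k\theta^2 .
\]
Each column of $\sigma_kG(z_k)$ has norm at most $2b\nu_k/u_m$. Together with \eqref{iderr}, this proves \eqref{pred}.
\end{proof}

\begin{remark}
This identifier is essentially that of Ornik et al.\ (2017). It estimates the dynamics at the current state only, which is why no condition on past data is needed.
\end{remark}

\section{Optimal tracking control problem and value function approximation}\label{sec:otcp}
\subsection{Preliminaries}
Let $Q_0$ be positive definite and $R=\mathrm{diag}(R_1,\dots,R_m)$ with $R_i>0$. The running cost is
\[
\ell(z,u)=Q(z)+U(u),\qquad Q(z)=e^TQ_0e,\qquad U(u)=2u_m\sum_{i=1}^mR_i\int_0^{u_i}\tanh^{-1}(s/u_m)\,ds .
\]
The function $U$ is continuous on $\UU$, with maximum $U_M$.
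It increases with each $|u_i|$, and $U(u)-u^TRu$ is convex and nonnegative.
The cost-to-go of a trajectory is
\begin{equation}
J(t)=\int_t^\infty e^{-\gamma(\tau-t)}\ell(z(\tau),u(\tau))\,d\tau .
\end{equation}
The value function $V^*(z)$ is the infimum of $J(0)$ over all trajectories of the true system \eqref{aug} that start at $z$ and exist for all $t\ge0$.
A trajectory attaining the infimum is called optimal.
If $V^*$ is a $C^1$ solution of the HJB equation
\begin{equation}\label{hjb}
\gamma V^*=\min_{u\in\UU}\{\ell+\nabla V^{*T}(F+Gu)\},
\end{equation}
then the minimizer is
\begin{equation}\label{ustar}
u^*(z)=-u_m\tanh\big(R^{-1}G^T\nabla V^*/(2u_m)\big).
\end{equation}

Let $\vartheta:\mathcal O\to\R^{N}$ be a $C^1$ critic regressor and $\omega:\mathcal O\to[1,\infty)$ a continuous normalizing weight.
Write $s_+=\max(s,0)$ and $\jp{y}=(1+\|y\|^2)^{1/2}$.

\begin{assumption}\label{as:reg}
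The sets $\{z\in\Omega:\omega(z)\le c\}$ are compact, and $\nu\le b\omega$ on $\Omega$.
For every $z\in\Omega$, the functions $\omega$, $\vartheta$ and $\sigma(z)Q$ are bounded by $b\omega(z)$ on $\BB_z$ and have Lipschitz constant at most $b\omega(z)/\nu(z)$ there.
\end{assumption}

Assumptions \ref{as:dyn} and \ref{as:reg} only restrict growth. They hold, for some $b$, in each of the following settings.
\begin{itemize}
\item $\Omega$ is compact, $\omega=\sigma=1$ and $\nu$ is any positive constant. The plant and regressor are arbitrary.
\item $\Omega=Z$, and $f,g$ have local Lipschitz constants $O(\jp{x}^{a})$ with $a\ge0$. Take $\nu=\jp z/2$, $\sigma=\jp z^{-a}$, $\omega=\jp z^{d}$ with $d\ge2$, and polynomial regressors of degree at most $d$.
\item $\Omega=Z$, and $f,g$ are bounded and Lipschitz. Take $\nu=\sigma=1$, $\omega=\exp\jp e$, and $\vartheta/\omega$ bounded with bounded gradient.
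\item $\Omega=\{z\in Z:e^TPe<1\}$ with $P$ positive definite, and the plant is arbitrary. Take $\sigma=1/\omega=1-e^TPe$, $\nu$ a small multiple of $\sigma$, and $\vartheta/\omega$ of class $C^1$ on $\R^{2n}$.
\end{itemize}
Along the trajectories in \eqref{move}, Assumption \ref{as:reg} gives
\begin{equation}\label{omega}
|\omega(y(t))-\omega(z)|\le b^2\theta\,\omega(z)\le\omega(z)/4 .
\end{equation}

The next two assumptions are used only when confinement to a compact set is not given in advance.

\begin{assumption}\label{as:clf}
$\Omega=\mathcal O\cap Z$. There are an unknown $W^\circ$ and a compact set $K\subset\Omega$ such that $V^\circ=W^{\circ T}\vartheta$ is bounded below on $\Omega$ and
\[
\min_{u\in\UU}\nabla V^{\circ T}(F+Gu)\le-\omega/\sigma\qquad\text{on }\Omega\setminus K .
\]
\end{assumption}

For a globally Lipschitz plant with quadratic regressors, it suffices that some unknown positive definite quadratic form in $e$ can be made to decay exponentially when $e$ is large.

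\begin{assumption}\label{as:val}
$V^*$ is finite and locally Lipschitz on $\Omega$.
For a design constant $q>0$, the set $D=\{z\in\Omega:\gamma V^*(z)\le q\}$ is nonempty and compact, and $\gamma V^*<q$ on $K\cup\{z\in\Omega:Q(z)\le q\}$.
\end{assumption}

This is a single level version of the condition $\gamma V^*<Q$, which is used to show that discounted optimal control is stabilizing (Gaitsgory, Gr\"une, \& Thatcher, 2015).

\subsection{Approximation of value function}
As usual in ADP, the candidate value functions are $W^T\vartheta+\varepsilon$, where the weights, the error $\varepsilon$ and its Lipschitz constant are bounded by a constant $B$.
Here $\varepsilon$ is estimated as well, instead of being treated as a disturbance.
The replay stack $\mathcal M$ is a finite set of pairs $(\zeta,v)\in\Omega\times\R$, each recording that the value at $\zeta$ is at least $v$.
The critic at $y\in\mathcal O$ is
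\begin{equation}\label{lp}
\begin{split}
\hat V(y)=\Big[\min_{W,\phi}\ W^T\vartheta(y)+\phi\Big]_+\quad\text{subject to}\quad&\|W\|_\infty\le B,\quad|\phi|\le B,\\
W^T\vartheta(\zeta)+\min\{B,\ \phi+B\|y-\zeta\|\}\ge v\quad&\text{for all }(\zeta,v)\in\mathcal M .
\end{split}
\end{equation}
This is a linear program in $N+1$ variables.

\begin{lemma}\label{lem:lp}
Let Assumption \ref{as:reg} hold.
Let $\bar V=\bar W^T\vartheta+\bar\varepsilon\ge0$ on $\Omega^+$, where $\|\bar W\|_\infty\le B$, $|\bar\varepsilon|\le B$ and $\bar\varepsilon$ is $B$-Lipschitz.
Call the stack \emph{valid} if $v\le\bar V(\zeta)$ for all its pairs. For a valid stack:
\begin{enumerate}
\item[(a)] $0\le\hat V\le\bar V$ on $\Omega^+$.
\item[(b)] $\hat V=\min_{W\in\mathcal W}[W^T\vartheta+\varepsilon_W]_+$ for a nonempty set $\mathcal W\subseteq[-B,B]^N$ and $B$-Lipschitz functions with $|\varepsilon_W|\le B$. On each $\BB_z$, the critic is bounded by $C\omega(z)$ and has Lipschitz constant at most $C\omega(z)/\nu(z)$, where $C$ depends only on $B,b,N$.
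\item[(c)] Let $z\in\Omega$ and $\hat V(z)<v\le\bar V(z)$. Adding $(z,v)$ keeps the stack valid, lowers $\hat V$ nowhere, and makes $\hat V(z)$ exactly equal to $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $y\in\Omega^+$ the point $(\bar W,\bar\varepsilon(y))$ is feasible, which gives (a).

Let $\mathcal W$ consist of those $W\in[-B,B]^N$ with $W^T\vartheta(\zeta)+B\ge v$ for all pairs. It contains $\bar W$.
For $W\in\mathcal W$, the least feasible $\phi$ is
\[
\varepsilon_W(y)=\max\Big\{-B,\ \max_{(\zeta,v)\in\mathcal M}\big(v-W^T\vartheta(\zeta)-B\|y-\zeta\|\big)\Big\}\le B .
\]
For other $W$ no $\phi$ is feasible. With Assumption \ref{as:reg}, this gives (b).

At $y=z$, the new constraint says precisely that the objective is at least $v$.
The old feasible set is convex. It contains a point with objective below $v$ and a point with objective $\bar V(z)\ge v$.
It therefore contains a point with objective $v$, which proves (c).
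\end{proof}

\section{Preliminaries of the integral Bellman inequality}\label{sec:irl}
Two stabilizing modifications are made to the Bellman equation.
The discount term is capped at $q$, and a penalty is charged where $\omega/\sigma$ exceeds a design constant $r\ge0$:
\begin{equation}
\psi(s)=\min(\gamma s,q),\qquad \beta_T(s)=s-T\psi(s),\qquad S(z)=\Big(\frac{\omega(z)}{\sigma(z)}-r\Big)_+ .
\end{equation}
For $T\le\ut$, the map $\beta_T$ is nondecreasing and $1$-Lipschitz.

\begin{definition}
A \emph{certificate} is a function $\bar V=\bar W^T\vartheta+\bar\varepsilon\ge0$ on $\Omega^+$, with $\bar\varepsilon$ bounded and Lipschitz, that has the following property for some constant $C_*$.
For all $z\in\Omega$ and $\theta\in(0,\ut]$, with $T=\sigma(z)\theta$, some trajectory $y$ from $z$ satisfies
\begin{equation}\label{cert}
TS(z)+\int_0^T\ell(y,u)\,dt+\beta_T\big(\bar V(y(T))\big)\le\bar V(z)+C_*\omega(z)\theta^2 .
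\end{equation}
\end{definition}

Certificates appear only in the analysis. Three cases are considered.
\begin{description}
\item[Case (i).] $\Omega$ is compact, $\omega=\sigma=1$, $\nu$ is constant, and $V^*$ is finite and Lipschitz on $\Omega^+$. Moreover $q>\gamma\sup_{\Omega^+}V^*$ and $r\ge1$.
\item[Case (ii).] Assumptions \ref{as:clf} and \ref{as:val} hold, and $r\ge\max_D\omega/\sigma$.
\item[Case (iii).] Assumption \ref{as:clf} holds and $q$ is sufficiently large. Nothing is assumed about $V^*$.
\end{description}
In Case (ii), $K\cup\{z\in\Omega:Q\le q\}$ is a closed subset of $D$.
One can therefore fix levels
\begin{equation}\label{levels}
0\le M_0<M_1<M_2<M=q/\gamma\quad\text{such that}\quad V^*\le M_0\ \text{ on }K\cup\{z\in\Omega:Q\le q\}.
\end{equation}

\begin{lemma}\label{lem:cert}
Under Assumptions \ref{as:dyn} and \ref{as:reg} and \eqref{thbar}, a certificate exists in each case.
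It equals $V^*$ on $\Omega^+$ in Case (i), and on $\{z\in\Omega:V^*\le M_2\}$ in Case (ii).
\end{lemma}
\begin{proof}
A function of the required form varies by $O(\omega(z)\theta)$ along the trajectories in \eqref{move}, and $T\le\theta$.
Hence \eqref{cert} follows from
\begin{equation}\label{suff}
TS(z)+\int_0^T\big[\ell-\psi(\bar V(y))\big]dt+\bar V(y(T))\le\bar V(z).
\end{equation}

\textbf{Case (i).} Take $\bar W=0$ and $\bar V=V^*$.
Here $S=0$ and $\psi(V^*)=\gamma V^*$.
The trajectory given by Lemma \ref{lem:dp} satisfies \eqref{suff} with equality.

\textbf{Case (iii).} Now $\Omega^+=\Omega$. By continuity there is $c_0\ge0$ with
\[
\min_u\nabla V^{\circ T}(F+Gu)\le-\omega/\sigma+c_0\mathbf 1_K\qquad\text{on }\Omega .
\]
Put $\lambda=2b(1+b+U_M)$ and $V_1=\lambda V^\circ+c_1$, with $c_1$ so large that $V_1\ge q/\gamma$.
Apply the feedback \eqref{ustar} with $V_1$ in place of $V^*$.
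It is continuous, so Peano's theorem and \eqref{move} give a trajectory on $[0,T]$.
It minimizes $U(u)+\nabla V_1^TGu$, so
\[
\ell+\dot V_1\le Q+U_M-\lambda\omega/\sigma+\lambda c_0\mathbf 1_K .
\]
Along the trajectory, $\omega/\sigma\ge\omega(z)/(2b\sigma(z))$ by \eqref{omega}.
Also $S(z)+Q+U_M\le(1+b+U_M)\omega(z)/\sigma(z)$. Therefore
\begin{equation}\label{v1}
TS(z)+\int_0^T\ell\,dt+V_1(y(T))\le V_1(z)+\lambda c_0\int_0^T\mathbf 1_K(y)\,dt .
\end{equation}
Since $\psi(V_1)=q$, the function $V_1$ is a certificate whenever $q\ge\lambda c_0$.

\textbf{Case (ii).} Keep $V_1\ge M$ and \eqref{v1}, which did not use the size of $q$. Put $A=\max_DV_1$ and
\[
V_2=V^*+\frac{A}{M-M_2}(V^*-M_2)_+,\qquad \bar V=V_1+\min\{0,\ V_2-\min(V_1,A)\}.
\]
Outside $D$ one has $V_2>A$, so $\bar V=V_1$. On $D$ one has $\bar V=\min(V_1,V_2)\ge V^*$, with equality where $V^*\le M_2$.
The difference $\bar V-V_1$ is locally Lipschitz and has compact support in $\Omega$, so it is bounded and Lipschitz.
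Thus $\bar V$ has the required form, with $\bar W=\lambda W^\circ$.

Suppose first that $z\in D$ and $V_2(z)\le V_1(z)$. Then $S(z)=0$.
Take the trajectory of Lemma \ref{lem:dp}, along which $\dot V^*=\gamma V^*-\ell$.
By \eqref{levels}, the continuous function $\gamma V^*-Q$ is negative wherever $M_0<V^*\le M$.
The trajectory therefore stays in $D$, and $(V^*-M_2)_+$ does not increase along it. Consequently
\[
\dot V_2\le\gamma V^*-\ell\le\psi(\bar V)-\ell .
\]
As $\bar V(z)=V_2(z)$ and $\bar V\le V_2$ on $D$, inequality \eqref{suff} follows.

Otherwise $\bar V(z)=V_1(z)$ and $V^*(z)>M_2$.
Use \eqref{v1} together with $\beta_T(\bar V)\le V_1$.
If the trajectory avoids $K$, this proves \eqref{cert}.
If it meets $K$, then by \eqref{omega} the point $z$ lies in the compact set $\{\omega\le2\max_K\omega,\ V^*\ge M_2\}$, which is at positive distance from $K$.
The displacement is at most $b^2\omega(z)\theta$, so $\theta\ge\theta_*$ for a constant $\theta_*>0$.
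The last term of \eqref{v1} is then at most $\lambda c_0\theta^2/\theta_*$, and \eqref{cert} holds again.
\end{proof}

\section{Online variable interval update law and its stability proof}\label{sec:law}
\subsection{Variable interval critic update law}
Write $\omega_k=\omega(z_k)$ and let $\UU_\theta=\UU\cap\theta u_m\mathbb Z^m$.
For $T=\sigma_k\theta$, the Bellman error of the current critic is
\begin{equation}\label{bell}
E_k(\theta)=\min_{u\in\UU_\theta}\Big\{T\big[\ell(z_k,u)+S(z_k)\big]+\beta_T\big(\hat V(\hat z_k(\theta,u))\big)\Big\}-\hat V(z_k).
\end{equation}
Apart from $S$ and the cap, this is the usual one step discretization of the HJB equation (Bardi \& Capuzzo-Dolcetta, 1997).
Evaluating it takes finitely many linear programs.

The stack is initially empty, and $\mu>0$ is a gain. Cycle $k$ proceeds as follows, with computation taken to be instantaneous.
\begin{enumerate}
\item Apply the test inputs, form \eqref{ident}, and set $\theta=\lt_k$.
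\item While $E_k(\theta)>2\mu\omega_k\theta^2$, add the pair
\begin{equation}\label{law}
\big(z_k,\ \hat V(z_k)+\mu\omega_k\theta^2\big)
\end{equation}
to the stack and then double $\theta$. Each test uses the updated stack.
\item Let $\theta_k$ be the final $\theta$, let $u_k$ be a minimizer in \eqref{bell}, and put $T_k=\sigma_k\theta_k$. Apply $u_k$ until $t_{k+1}=t_k+T_k$.
\end{enumerate}
A long interval is thus allowed only after a large increase of the critic, and there is room for only finitely many such increases.

Let $\hat V_k$ be the critic at the start of cycle $k$. Put $p_k=\hat V_k(z_k)$, and $p(t)=p_k$ on $[t_k,t_{k+1})$.

\subsection{Stability proof of the online update law}
\begin{theorem}\label{thm:main}
Let $\gamma>0$, let Assumptions \ref{as:dyn} and \ref{as:reg} and \eqref{thbar} hold, and consider one of Cases (i)--(iii).
There is $B_0$, and for every $B\ge B_0$ there is $\mu_0$, such that the following holds for all $\mu\ge\mu_0$ and $z(0)\in\Omega$.
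In Case (i) only, the statement is restricted to closed loop trajectories that do not leave $\Omega$.
\begin{enumerate}
\item[(a)] The law is well defined, $t_k\to\infty$, the state remains in $\Omega$, and
\begin{equation}\label{uub}
\omega(z(t))\le C\big(1+e^{-ct}\omega(z(0))\big)
\end{equation}
with $C,c>0$ independent of $z(0)$. In particular, $e$ is UUB.
\end{enumerate}
In Cases (i) and (ii), moreover:
\begin{enumerate}
\item[(b)] $J(t)-V^*(z(t))\to0$ and $p(t)-V^*(z(t))\to0$. For $t\ge1$,
\begin{equation}\label{rate}
\int_0^t\big[J(s)-V^*(z(s))\big]ds\le C't^{4n/(4n+1)},
\end{equation}
where $C'$ depends on $z(0)$ only through an upper bound on $\omega(z(0))$.
\item[(c)] Every limit point of $z(t)$ lies on a trajectory that is defined for all real times, stays in a compact subset of $\Omega$, and is optimal from each time onward. Hence $\limsup_{t\to\infty}\|e(t)\|\le e^*$ whenever $e^*$ is an ultimate bound for $\|e\|$ along optimal trajectories, uniformly over compact sets of initial states in $\Omega$.
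\item[(d)] If $V^*$ is a $C^1$ solution of \eqref{hjb} on $\Omega$, then $\int_t^{t+1}\|u-u^*(z)\|^2d\tau\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the certificate $\bar V$ of Lemma \ref{lem:cert}.
Let $B_0$ bound $\|\bar W\|_\infty$, $|\bar\varepsilon|$ and the Lipschitz constant of $\bar\varepsilon$.
Below, $C$ denotes constants that do not depend on $k$ or on the stack.
In Steps 1--4 they do not depend on $z(0)$, and in Step 1 they do not depend on $\mu$.

\textbf{Step 1: the stack stays valid.}
Suppose that $z_k\in\Omega$ and that the stack is valid. Let $\theta\in[\lt_k,\ut]$.
Take the trajectory $y$ of \eqref{cert}, let $\bar u$ be the mean of its input, and round each coordinate of $\bar u$ toward zero to obtain $u\in\UU_\theta$.
Rounding does not increase $U$. Jensen's inequality, \eqref{move} and Assumption \ref{as:reg} therefore give
\[
T\ell(z_k,u)\le\int_0^T\ell\,dt+b^2\omega_k\theta^2 .
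\]
By \eqref{pred} and Lemma \ref{lem:lp}(a),(b),
\[
\hat V(\hat z_k(\theta,u))\le\hat V(y(T))+C\omega_k\theta^2\le\bar V(y(T))+C\omega_k\theta^2 .
\]
Insert these bounds in \eqref{bell} and use \eqref{cert}.
Note also that every term of \eqref{bell} is $O(\omega_k)$, and that $\ut$ is fixed.
For a suitable $\mu_0>0$ this yields
\begin{equation}\label{valid}
E_k(\theta)\le\bar V(z_k)-\hat V(z_k)+\mu_0\omega_k\theta^2,\qquad E_k(\ut)\le\mu_0\omega_k\ut^2 .
\end{equation}

Let $\mu\ge\mu_0$. If $E_k(\theta)>2\mu\omega_k\theta^2$, the first inequality shows that the pair \eqref{law} is valid.
The second shows that the loop stops with $\theta_k\le\ut$.
The state stays in $\Omega$ throughout the cycle, by hypothesis in Case (i) and by \eqref{move} otherwise.
By induction all cycles are well defined.
Summing the increments in Lemma \ref{lem:lp}(c) gives
\begin{equation}\label{raise}
\hat V_{k+1}(z_k)=p_k+\tfrac13\mu\omega_k(\theta_k^2-\lt_k^2).
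\end{equation}

\textbf{Step 2: a descent inequality.}
The test inputs occupy a fraction at most $\theta_k$ of cycle $k$, so the mean input is within $C\theta_k$ of $u_k$.
By \eqref{pred} and Lemma \ref{lem:lp}(b),
\[
|\hat V_{k+1}(\hat z_k(\theta_k,u_k))-p_{k+1}|\le C\omega_k\theta_k^2 .
\]
The stopping rule and \eqref{raise} now give
\begin{equation}\label{desc}
T_k\big[\ell(z_k,u_k)+S(z_k)\big]+p_{k+1}-T_k\psi(p_{k+1})\le p_k+C\omega_k\theta_k^2 .
\end{equation}

\textbf{Step 3: long intervals are rare.}
Fix $\eta\in(0,1]$.
By Lemma \ref{lem:lp}(b), each $\hat V_k/\omega$ is a minimum of functions $[W^T\vartheta/\omega+\varepsilon_W/\omega]_+$.
The vector $\vartheta/\omega$ ranges over a bounded subset of $\R^N$.
The functions $\varepsilon_W/\omega$ are uniformly small outside a large compact sublevel set of $\omega$, and uniformly Lipschitz on that set.
Hence $\Omega$ can be divided into a finite number $\mathcal N(\eta)$ of cells on which every $\hat V_k/\omega$ varies by at most $\mu\eta^2/8$.
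The cells do not depend on the trajectory.

Suppose that $\theta_k>\max(\eta,\lt_k)$. Then $\theta_k\ge2\lt_k$, and the increase in \eqref{raise} is at least $\mu\omega_k\theta_k^2/4$.
If $j>k$ and $z_j$ lies in the cell of $z_k$, then
\[
\frac{p_j}{\omega_j}\ge\frac{\hat V_{k+1}(z_j)}{\omega_j}\ge\frac{\hat V_{k+1}(z_k)}{\omega_k}-\frac{\mu\eta^2}8\ge\frac{p_k}{\omega_k}+\frac{\mu\theta_k^2}8 .
\]
Since $0\le p_j/\omega_j\le C$, these $\theta_k^2$ sum to at most $C$ in each cell.
Cycles with $\theta_k=\lt_k$ contribute at most $2\ut^2$ in total. Thus
\begin{equation}\label{count}
\sum_{k:\ \theta_k>\eta}\theta_k^2\le C\mathcal N(\eta),
\end{equation}
with $C$ independent of $\eta$.
At most $C\mathcal N(\eta)/\eta^2$ cycles have $\theta_k>\eta$, and so $\theta_k\to0$.

\textbf{Step 4: boundedness.}
Take as Lyapunov sequence $L_k=p_k+\omega_k/(4b^2)$, which lies between two constant multiples of $\omega_k$.
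One has $T_kS(z_k)\ge\theta_k(\omega_k-r)$, $T_k\le\theta_k$ and $\psi\le q$.
Hence \eqref{desc} and \eqref{omega} give
\[
L_{k+1}\le L_k-\tfrac34\theta_k\omega_k+(q+r)\theta_k+C\omega_k\theta_k^2 .
\]
There are therefore $\eta_0>0$ and $c\in(0,1]$ such that
\[
L_{k+1}\le(1-c\theta_k)L_k+(q+r)\theta_k\qquad\text{whenever }\theta_k\le\eta_0 .
\]
In the remaining cycles $L_{k+1}\le CL_k$. If $n_k$ of these precede cycle $k$, induction gives
\[
L_k\le C^{n_k}\Big(\frac{q+r}c+L_0\exp\Big(-c\sum_{j<k}\theta_j\Big)\Big).
\]
By Step 3, $n_k$ is bounded independently of $z(0)$.
Since $\sum_{j<k}\theta_j\ge t_k$, this and \eqref{omega} prove \eqref{uub}.
The state thus stays in a compact sublevel set $\Omega_c$ of $\omega$, on which $\sigma$ is bounded away from zero.
By \eqref{sched}, $t_k\to\infty$. This proves (a).

From here on, constants may depend on $\Omega_c$. In particular $\omega_k\theta_k\le CT_k$.

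\textbf{Step 5: the critic bounds the incurred cost.}
Put $\theta(t)=\theta_k$ on $[t_k,t_{k+1})$ and
\[
\delta(t)=\theta(t)+\int_t^\infty e^{-\gamma(\tau-t)}\theta(\tau)\,d\tau .
\]
Then $\delta(t)\to0$.
The integral of $\ell$ over cycle $k$, including the test inputs, is $T_k\ell(z_k,u_k)+O(T_k\theta_k)$.
Since $S\ge0$ and $\psi(s)\le\gamma s$, inequality \eqref{desc} implies
\[
\int_{t_k}^{t_{k+1}}e^{-\gamma(\tau-t_k)}\ell\,d\tau+e^{-\gamma T_k}p_{k+1}\le p_k+CT_k\theta_k .
\]
Sum these inequalities with their discount factors, starting from the cycle that contains $t$.
As $J$ is Lipschitz in time, the result is
\begin{equation}\label{sand}
V^*(z(t))\le J(t)\le p(t)+C\delta(t).
\end{equation}

\textbf{Step 6: the critic is eventually below $V^*$ along the trajectory.}
The claim is that there is a bounded set $\mathcal E$ of times, of measure at most $C$, such that
\begin{equation}\label{below}
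p_k\le V^*(z_k)\qquad\text{whenever }[t_k,t_{k+1})\not\subseteq\mathcal E .
\end{equation}
In Case (i) this holds with $\mathcal E$ empty, by Lemma \ref{lem:lp}(a).

In Case (ii), compactness and \eqref{levels} give $\kappa>0$ with $Q\ge q+2\kappa$ on $\{z\in\Omega_c:V^*\ge M_1\}$.
By \eqref{desc},
\[
p_{k+1}\le p_k+T_k\big(q-Q(z_k)+C\theta_k\big).
\]
Call a cycle short if $\theta_k\le\eta$, where $C\eta\le\kappa$.
If $V^*(z_k)\ge M_1$, a short cycle lowers $p$ by at least $\kappa T_k$.
If $V^*(z_k)<M_1$, then $p_k\le\bar V(z_k)=V^*(z_k)<M_1$.
Every short cycle therefore satisfies
\[
p_{k+1}\le\max\{p_k-\kappa T_k,\ M_1+C\eta\}.
\]
Let $\Theta$ be large. Suppose that $t\in[t_k,t_{k+1})$, $t\ge\Theta$, and $[t-\Theta,t+\Theta]$ meets only short cycles.
Since $p$ is bounded, iteration gives $p_k\le M_1+C\eta$.
Then \eqref{sand} at time $t_k$ gives
\[
V^*(z_k)\le M_1+C(\eta+e^{-\gamma\Theta}).
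\]
Fix $\eta$ and $\Theta$ so that the right side is at most $M_2$. Then $p_k\le\bar V(z_k)=V^*(z_k)$.
By Step 3, the excluded times form a bounded set of measure at most $C$. This proves the claim.

\textbf{Step 7: proof of (b).}
The function $V^*$ is Lipschitz on $\Omega_c$. For $t\notin\mathcal E$, \eqref{sand} and \eqref{below} therefore give
\[
0\le J(t)-V^*(z(t))\le C\delta(t),\qquad|p(t)-V^*(z(t))|\le C\delta(t).
\]
This proves both limits.
The functions $\hat V_k/\omega$ are uniformly Lipschitz on $\Omega_c\subset\R^{2n}$.
Step 3 can thus be repeated on $\Omega_c$ with $O(\eta^{-4n})$ cells of diameter $O(\eta^2)$.
For any $\eta\in(0,1]$, Fubini's theorem and \eqref{count} give
\[
\int_0^t\delta\,ds\le C\Big(1+\int_0^t\theta(s)\,ds\Big)\le C\big(\eta t+\eta^{-4n}\big).
\]
The set $\mathcal E$ contributes at most a constant to the integral in \eqref{rate}. Taking $\eta=t^{-1/(4n+1)}$ proves \eqref{rate}.

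\textbf{Step 8: proof of (c) and (d).}
Let $s_i\to\infty$ and $z(s_i)\to z_\infty$.
By Lemma \ref{lem:comp} and a diagonal argument, a subsequence of the shifts $z(s_i+\cdot)$ converges locally uniformly to a trajectory $y:\R\to\Omega_c$ with $y(0)=z_\infty$.
By lower semicontinuity, its cost-to-go from any time $s$ is at most $\lim_iJ(s_i+s)=V^*(y(s))$.
Hence $y$ is optimal from every time onward.
The point $z_\infty$ is thus reached by optimal trajectories from $\Omega_c$ after arbitrarily long times, and (c) follows.

Under the hypothesis of (d), \eqref{hjb} and the convexity of $U(u)-u^TRu$ give
\[
\dot V^*-\gamma V^*+\ell\ge(u-u^*)^TR(u-u^*).
\]
The discounted integral of the left side over $[t,\infty)$ equals $J(t)-V^*(z(t))$, which tends to zero.
\end{proof}

\subsection{Discussion on the update law}
Ideal weights cannot in general be identified without excitation, and the law does not use them.
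When PE does hold, they can be recovered with errors that vanish with the approximation errors.
For a signal $h$ and a fixed $T>0$, write $\Delta h(t)=e^{-\gamma T}h(t)-h(t-T)$.

\begin{corollary}\label{cor}
In Case (i) or (ii) of Theorem \ref{thm:main}, suppose that along the trajectory
\[
V^*=W^T\vartheta+\varepsilon,\quad|\varepsilon|\le b_\varepsilon,\qquad f+gu=W_1^T\Phi(x,u)+\varepsilon_T,\quad\|\varepsilon_T\|\le b_T,
\]
with $\Phi$ continuous.
Suppose also that the Gram matrices of $\Delta\vartheta$ and of $\Phi$ over $[t-\tau_e,t]$ are at least $\alpha I$, $\alpha>0$, for all large $t$.
On this window let $\hat W$ be the least squares fit of $\Delta p$ by $\Delta\vartheta$, and $\hat W_1$ that of the identified $\dot x$ by $\Phi$. Then
\[
\limsup_{t\to\infty}\|W-\hat W\|\le2b_\varepsilon\sqrt{\tau_e/\alpha},\qquad
\limsup_{t\to\infty}\|W_1-\hat W_1\|_F\le b_T\sqrt{\tau_e/\alpha}.
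\]
\end{corollary}
\begin{proof}
The identified $\dot x$ is the sum of the two blocks of $\hat F_k+\hat G_ku(t)$. Its error tends to zero by \eqref{iderr} and $\theta_k\to0$.
With Theorem \ref{thm:main}(b), the errors in the two regressions are at most $2b_\varepsilon+o(1)$ and $b_T+o(1)$.
Least squares is an orthogonal projection in $L^2$, so $\alpha$ times the squared weight error is at most the integral of the squared regression error.
\end{proof}

\begin{remark}
Mishra and Ghosh (2020) assume a smooth value function and work on a compact set containing the trajectory.
For $\gamma>0$ this setting falls under Case (i), in which their PE condition and their NN model of the plant are not needed.
Their ultimate bound on $e$ is replaced by that of the optimal controller itself, and Corollary \ref{cor} replaces their weight bounds.
The theorem concerns the law \eqref{law} and makes no claim about their gradient law.
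\end{remark}

\begin{remark}
The residual vanishes because the stack supplies a nonparametric correction to the NN. Memory and computation grow with time as a result.
They become bounded if $\lt_k$ is frozen on reaching a sufficiently small value $\lt$.
Indeed, \eqref{count} still holds for $\eta\ge\lt$, so eventually $\theta_k=\lt$ and no more pairs are stored.
In Cases (i) and (ii), Steps 4--7 then give $\limsup_t[J-V^*]\le C\lt$, with $C$ independent of $\lt$.
The test inputs then take a fraction $\lt$ of the time.
\end{remark}

\begin{remark}
The overshoot constant in \eqref{uub} depends on a covering number and can be very large.
The exponent in \eqref{rate} is not claimed to be sharp.
Unlike Vu and Doan (2026a, 2026b), the theorem gives no convergence deadline and does not treat disturbances.
\end{remark}

\section{Analytical Examples}\label{sec:ex}
\begin{example}\label{ex:spring}
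Consider the nominal spring damper of Mishra and Ghosh (2020),
\[
\dot x_1=x_2,\qquad\dot x_2=-3x_1^3-\tfrac12x_2+u,\qquad|u|\le2 .
\]
The function $\frac12x_2^2+\frac34x_1^4+\frac14x_1x_2+\frac1{16}x_1^2$ has derivative $-\frac14x_2^2-\frac34x_1^4+u(x_2+\frac14x_1)$.
Its large sublevel sets are compact and invariant under all inputs.
Confinement is thus automatic, and Case (i) applies whenever $V^*$ is locally Lipschitz.
For a constant reference, any two regressors depending only on $x_d$ give two constant components of $\Delta\vartheta$.
PE and the full rank condition then fail for every input.
\end{example}

In the rest of this section $x_d=0$, $u_m=1$, and $Q_0$ and $R$ are identity matrices. Then $\|u\|^2\le U(u)\le2\ln2\,\|u\|^2$.

\begin{example}
Let $n=m=1$, with $|f(x)|\le|x|$ and $|g(x)|\ge2$ on $[-1,1]$.
This includes the unstable plants $\dot x=x\pm2u$, with the sign unknown.
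Take $\Omega=(-1,1)$ and $\vartheta=\omega=1/\sigma=1/(1-x^2)$.
Since $\min_u\dot\omega\le-2|x|\omega/\sigma$, Assumption \ref{as:clf} holds with $K=\{x^2\le q\}$ for any $q\in(0,1)$.
The feedback $u=-(f+x)/g$ shows that $V^*\le\frac32x^2$.
The state can be moved either way at unit speed, so $V^*$ is Lipschitz on $[-1,1]$.
As $V^*(\pm1)>0$, Assumption \ref{as:val} holds for $\gamma\le\frac12$ and $0<q<\gamma\min V^*(\pm1)$.
Case (ii) therefore applies from every initial state in $(-1,1)$.
\end{example}

\begin{example}\label{ex:plane}
Let $\dot x=f(x)+u$ in $\R^2$, with $f$ Lipschitz and $\|f\|\le\frac12$.
Take $\Omega=Z$, $\sigma=1$ and $\vartheta=\omega=\exp\jp x$.
Every velocity of norm at most $\frac12$ is available, and $U_M<3$.
Hence $V^*$ is locally Lipschitz and
\begin{equation}\label{plane}
\gamma V^*(x)\le3+\gamma\int_0^\infty e^{-\gamma t}\big(\|x\|-t/2\big)_+^2\,dt .
\end{equation}
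Because the speed is bounded, $V^*$ has compact sublevel sets.
Assumptions \ref{as:clf} and \ref{as:val} hold with $K=\{\|x\|\le2\}$, $q=4$ and $\gamma\le\frac16$.
Case (ii) then applies globally, even if the drift points outward or a permanent control effort is needed.
\end{example}

Below, a \emph{controller} is any deterministic causal rule that produces a unique closed loop trajectory for each plant with bounded Lipschitz $f$ and $g$.
The proofs alter the plant where the controller never goes, an idea used by Lattimore and Hutter (2011) for general learning agents.

\begin{proposition}\label{prop:nec}
\begin{enumerate}
\item[(a)] For all sufficiently small $\gamma$, no controller achieves both a bounded state and $J-V^*\to0$ for every plant of Example \ref{ex:plane}.
\item[(b)] There is a family of plants with $n=5$ and $m=4$ satisfying Assumptions \ref{as:dyn}--\ref{as:val} with common $\gamma,\omega,\sigma,b,K,q$, each with its own scalar regressor, such that every controller has an unbounded trajectory on some member.
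\end{enumerate}
\end{proposition}
\begin{proof}
(a) Suppose such a controller exists, and run it on $f_0=(\frac12,0)$.
As in Step 8, the limit points of the trajectory form a union of bounded optimal trajectories defined on all of $\R$.

The problem splits into two scalar problems. Let $v$ be the value function of the second.
The feedback $u_2=-\epsilon x_2$ with small $\epsilon$ shows that $\gamma v\le(1-a)x_2^2$ on any given bounded set, for some $a>0$.
Thus $\dot v\le-ax_2^2\le-a\gamma v$ along the limit trajectories, and boundedness in backward time forces $x_2=0$ on them.
The closure of the closed loop trajectory therefore has zero area.
It misses a disc with some centre $x_c$, $\|x_c\|\le\frac18$, and some radius $\rho>0$.
The plant with drift $f_0\min(1,\|x-x_c\|/\rho)$ produces the same closed loop trajectory.
The two value functions must therefore agree at all limit points.

By \eqref{plane}, $\gamma V^*\le\|x\|^2-1$ for $\|x\|\ge7$ and $\gamma\le\frac12$.
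So $V^*$ decreases at rate at least $1$ along optimal trajectories there, and some limit point has $\|x\|\le7$.
On the altered plant, moving from this point to $x_c$ and resting gives $\gamma V^*\le\frac1{64}+C\gamma$, with an absolute constant $C$.
On the original plant, let $\bar x_1,\bar u_1$ be the means of $x_1,u_1$ under the density $\gamma e^{-\gamma t}$.
For every input,
\[
\tfrac12+\bar u_1=\gamma(\bar x_1-x_1(0)),\qquad\gamma J(0)\ge\bar x_1^2+\bar u_1^2 .
\]
For $\gamma\le\frac1{29}$, the numbers $|\bar x_1|$ and $|\bar u_1|$ cannot both be below $\frac14$, so $\gamma V^*\ge\frac1{16}$.
This is a contradiction for small $\gamma$.

(b) Let $x=(\xi,y)\in\R\times\R^4$, $\rho=1/200$ and $\chi(s)=\min(1,s_+)$, and let $\mathrm{sat}$ denote clipping to $[-1,1]$.
For each $C^1$ curve $c:\R\to[0,1]^4$ with $\|c'\|\le\frac14$, put $w=y-c(\xi)$ and consider
\begin{equation}\label{tube}
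\dot\xi=-\mathrm{sat}(\xi)+2\chi(\xi-5)\,\chi(\|w\|/\rho-1),\qquad\dot y=-\frac{y}{4\jp y}+u .
\end{equation}
These fields have a common bound and a common Lipschitz constant $L$. Fix $\gamma>L$.
Then $V^*$ is locally Lipschitz by Gronwall's inequality, and it has compact sublevel sets.
On $K=\{\|x\|\le5\}$ the input $u=0$ strictly decreases $\|x\|$ unless $x=0$. So Assumption \ref{as:val} holds with $q=25$.

Let $h=\jp\xi+(6/\rho)\jp w$.
The input $u=-w/\|w\|$, with $u=0$ at $w=0$, gives $\frac d{dt}\jp w\le-\|w\|/(2\jp w)$.
If $\|w\|\ge\rho$, then $\dot h\le1-3/\sqrt2<-1$.
If $\|w\|\le\rho$ and $x\notin K$, then $|\xi|\ge4$ and $\dot\xi=-\mathrm{sgn}\,\xi$, so $\dot h\le-\frac12$.
Hence Assumptions \ref{as:dyn}--\ref{as:clf} hold with $\Omega=Z$, $\vartheta=\exp h$, $\omega=\exp(\jp\xi+(6/\rho)\jp y)$ and $\sigma=\nu=1$.

Now run any controller from $(6,0)$ on \eqref{tube} with the factor $\chi(\|w\|/\rho-1)$ replaced by $1$.
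Then $\xi=6+t$, and $y=Y(\xi)$ has speed less than $3$.
Split $\R^4$ into two planar blocks, numbered $0$ and $1$, and let $I_j=[6+9j,15+9j]$ for $j\ge0$.
On $I_j$, block $j\bmod2$ of $Y$ traces a curve of length at most $27$.
Its $2\rho$-neighbourhood has area at most $108\rho+4\pi\rho^2<1$, and so misses some $a_j\in[0,1]^2$.

Let block $j\bmod2$ of $c$ equal $a_j$ on $I_j$, and let it pass to $a_{j+2}$ over $I_{j+1}$ along the cubic with zero end slopes.
Extend both blocks to the left by constants.
Only one block moves at a time, so $\|c'\|\le\frac32\sqrt2/9<\frac14$.
Moreover $\|Y(\xi)-c(\xi)\|\ge2\rho$ for all $\xi\ge6$.
The same unbounded trajectory is therefore the closed loop trajectory of \eqref{tube} for this $c$.
\end{proof}

\section{CONCLUSIONS}\label{sec:con}
A critic-only law with a variable reinforcement interval has been given for discounted optimal tracking of unknown plants with actuator constraints.
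It requires exact state measurement and sufficiently large gains, but no excitation assumption or initial stabilizing controller.
For a confined trajectory and a Lipschitz value function, it turns ultimate boundedness into asymptotic optimality.
Under growth bounds, a CLF in the span of the regressors makes confinement a conclusion, and optimality is retained under Assumption \ref{as:val}.
Measurement noise, the undiscounted problem and the best rate of convergence are not addressed here.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Abu-Khalaf, M., \& Lewis, F. L. (2005). Nearly optimal control laws for nonlinear systems with saturating actuators using a neural network HJB approach. \emph{Automatica, 41}(5), 779--791.

Bardi, M., \& Capuzzo-Dolcetta, I. (1997). \emph{Optimal control and viscosity solutions of Hamilton-Jacobi-Bellman equations}. Birkh\"auser.

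Barto, A. G., Bradtke, S. J., \& Singh, S. P. (1995). Learning to act using real-time dynamic programming. \emph{Artificial Intelligence, 72}, 81--138.

Bernstein, A., \& Shimkin, N. (2010). Adaptive-resolution reinforcement learning with polynomial exploration in deterministic domains. \emph{Machine Learning, 81}(3), 359--397.

Dierks, T., \& Jagannathan, S. (2010). Optimal control of affine nonlinear continuous-time systems. In \emph{Proceedings of the American Control Conference} (pp. 1568--1573).

Gaitsgory, V., Gr\"une, L., \& Thatcher, N. (2015). Stabilization with discounted optimal control. \emph{Systems \& Control Letters, 82}, 91--98.

Kamalapurkar, R., Andrews, L., Walters, P., \& Dixon, W. E. (2017). Model-based reinforcement learning for infinite-horizon approximate optimal tracking. \emph{IEEE Transactions on Neural Networks and Learning Systems, 28}(3). arXiv:1506.00685.

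Korf, R. E. (1990). Real-time heuristic search. \emph{Artificial Intelligence, 42}, 189--211.

Lattimore, T., \& Hutter, M. (2011). Asymptotically optimal agents. In \emph{Algorithmic Learning Theory}. Springer.

Lopez, B. T., \& Slotine, J.-J. E. (2021). Adaptive variants of optimal feedback policies. arXiv:2104.02709.

Mishra, A., \& Ghosh, S. (2020). Simultaneous identification and optimal tracking control of unknown continuous time nonlinear system with actuator constraints using critic-only integral reinforcement learning. arXiv:2002.12094.

Modares, H., \& Lewis, F. L. (2014). Optimal tracking control of nonlinear partially-unknown constrained-input systems using integral reinforcement learning. \emph{Automatica, 50}(7), 1780--1792.

Modares, H., Lewis, F. L., \& Naghibi-Sistani, M.-B. (2014). Integral reinforcement learning and experience replay for adaptive optimal control of partially-unknown constrained-input continuous-time systems. \emph{Automatica, 50}(1), 193--202.

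Ornik, M., Israel, A., \& Topcu, U. (2017). Control-oriented learning on the fly. arXiv:1709.04889.

Pazis, J., \& Parr, R. (2013). PAC optimal exploration in continuous space Markov decision processes. In \emph{Proceedings of the AAAI Conference on Artificial Intelligence}.

Sukhija, B., Treven, L., D\"orfler, F., Coros, S., \& Krause, A. (2024). NeoRL: Efficient exploration for nonepisodic RL. arXiv:2406.01175.

Vamvoudakis, K. G., \& Lewis, F. L. (2010). Online actor-critic algorithm to solve the continuous-time infinite horizon optimal control problem. \emph{Automatica, 46}(5), 878--888.

Vamvoudakis, K. G., Miranda, M. F., \& Hespanha, J. P. (2016). Asymptotically stable adaptive-optimal control algorithm with saturating actuators and relaxed persistence of excitation. \emph{IEEE Transactions on Neural Networks and Learning Systems, 27}(11).

Vu, T. D. (2026). Fixed-time integral reinforcement learning for unknown nonlinear systems via inverse-optimal design. arXiv:2611.41568.

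Vu, T. D., \& Doan, M. (2026a). Fixed-time resilient integral reinforcement learning for input-constrained unknown nonlinear systems under FDI attacks and disturbances: A data-driven admissible warm start. arXiv:2609.14067.

Vu, T. D., \& Doan, M. (2026b). Predefined-time resilient integral reinforcement learning for input-constrained unknown nonlinear systems under FDI attacks and disturbances: A fully data-driven approach. arXiv:2609.11815.

Wen, Z., \& Van Roy, B. (2017). Efficient reinforcement learning in deterministic systems with value function generalization. \emph{Mathematics of Operations Research, 42}(3). arXiv:1307.4847.
\par\endgroup

\appendix
\section{Lemmas}
The following two facts are standard and are included for completeness.

\begin{lemma}\label{lem:comp}
Consider a sequence of trajectories of \eqref{aug} on a compact time interval, all lying in one compact set.
Along a subsequence, the states converge uniformly and the inputs converge weakly in $L^2$ to a trajectory and its input.
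The integral of $e^{-\gamma t}\ell$ over any subinterval is lower semicontinuous under this convergence.
\end{lemma}
\begin{proof}
The states are uniformly Lipschitz in time, and the inputs lie in a bounded closed convex subset of $L^2$.
The subsequence exists by the Arzel\`a-Ascoli theorem and weak compactness.
The integral form of \eqref{aug} is affine in $u$, so it passes to the limit.
The integral of $e^{-\gamma t}Q$ converges.
That of $e^{-\gamma t}U$ is convex and strongly continuous in the input, hence weakly lower semicontinuous.
\end{proof}

\begin{lemma}\label{lem:dp}
Let Assumption \ref{as:dyn} and \eqref{thbar} hold. Let $z\in\Omega$ and $T\le\sigma(z)\ut$, and let $V^*$ be finite and continuous on $\BB_z\cap Z$.
Then along some trajectory $y$ from $z$, the function $V^*(y(t))$ is absolutely continuous on $[0,T]$ and $\dot V^*=\gamma V^*-\ell$ almost everywhere.
\end{lemma}
\begin{proof}
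By concatenation of inputs, the function
\[
t\mapsto\int_0^te^{-\gamma s}\ell\,ds+e^{-\gamma t}V^*(y(t))
\]
is nondecreasing along every trajectory, and it equals $V^*(z)$ at $t=0$.
Restrict a minimizing sequence for $V^*(z)$ to $[0,T]$. By \eqref{move}, it stays in $\BB_z\cap Z$.
Lemma \ref{lem:comp} gives a limit trajectory for which the displayed function is at most $V^*(z)$ at $t=T$.
The function is then constant, and differentiation gives the claim.
\end{proof}

\end{document}
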